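# A Short Proof of the Tail-Aware Information Bounds for Sub-Weibull Selection, Chaining and Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Tian and Sun (2026) bound the mean of a sub-Weibull process at a data-dependent index by shifted-log and Rényi mutual information, both at a single scale and along a chain of partitions. They obtain a matching reward guarantee for reinforcement learning from human feedback (RLHF). We give a short, self-contained proof of these results for every tail parameter $\theta>0$ and every Rényi order $\alpha>1$, with the stated constants. The proof writes the $\theta$-th power of the selected variable as a sum of two logarithms and applies $\log y\le y/e$. It needs no comparison of divergences, data-processing inequality, maximal inequality or entropy bound. It also lowers the leading factor of the Rényi bounds from $2^{1/\theta}$ to $1$ and removes the assumption that the Dudley integral is finite.

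**Keywords:** sub-Weibull tails, information density, Rényi divergence, chaining, RLHF.

## 1 Introduction

A statistic chosen after looking at the data is biased. For sub-Gaussian statistics, the bias is controlled by the Kullback–Leibler (KL) mutual information between the choice and the data (Russo and Zou, 2020; Xu and Raginsky, 2017). When the choices form a metric space, the information can be counted one resolution at a time (Asadi et al., 2018).

Heavier tails require a stronger measure of dependence. A random variable $X$ is *sub-Weibull* with parameter $\theta>0$ if
$$
\|X\|_{\psi_\theta}:=\inf\bigl\{K>0:\ \mathbb E\exp(|X|^\theta/K^\theta)\le 2\bigr\}<\infty .
$$
Zhang et al. (2026) show that for $\theta<1$ the bias can diverge while the KL information stays bounded. Their main result restores control through shifted-log and Rényi information. It has three forms: a selection bound, an information-theoretic Dudley bound, and a reward guarantee.

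We reprove all three, together with the decorrelation lemma behind them. The contributions are as follows.

1. **Decorrelation from one identity.** If $L=dP/dQ$ and $V=e^{Z^\theta}/L$, then $Z^\theta=\log L+\log V$. Each of the two information bounds follows from this in a few lines. For heavy tails, the useful fact is that $1/\theta>1$, so the triangle inequality holds in $L^{1/\theta}(P)$ (Section 2).

2. **Chaining without suprema.** We apply the selection bound to the absolute value of each link of the chain and sum by Tonelli's theorem. The supremum of the process never appears (Section 3).

3. **Sharper Rényi bounds.** The argument gives the optimal leading factor in the Rényi change-of-measure inequality. The improvement passes to selection, chaining and RLHF (Sections 2–4).

### Related Work

*Decorrelation inequalities.* The closest work is Zhang et al. (2026), to whom the statements reproved here are due. They extend the method of Chu and Raginsky (2023, Lemma 1 and Proposition 1), which covers $\theta\ge1$. Both papers prove a Young-type inequality and then compare the resulting logarithmic functional with a standard divergence. Other change-of-measure bounds use Hölder's inequality or Orlicz duality (Bégin et al., 2016; Jiao et al., 2017; Esposito et al., 2021).

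*Information density.* The variable $V$ is not new. Hellström and Durisi (2020, Theorem 1), following Catoni (2007), bound its mean in the sub-Gaussian case, and Chu and Raginsky use a variant for tail estimates. Reading a Rényi divergence as an exponential moment of $\log L$ is also standard. For $\theta\ge1$, our Rényi argument is the usual Jensen proof of the Donsker–Varadhan inequality. What we add is the observation that the same starting point handles $\theta<1$ and the shifted-log bound directly.

*Chaining and alignment.* The chain of cell representatives is that of Asadi et al. (2018), as used by Zhang et al. Reward guarantees for light tails, and divergence bounds for best-of-$n$ policies, are given by Mroueh (2024).

### Overview

Section 2 states the decorrelation lemma. Section 3 gives the selection and chaining bounds, and Section 4 treats RLHF. The appendix contains the complete proofs, and Table 1 compares them with the original ones.

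| Step | Zhang et al. (2026) | This paper |
|---|---|---|
| Shifted-log bound | Young-type inequality, by nested case analysis | One use of $\log y\le y/e$ |
| Rényi bound, $\theta<1$ | Shifted-log bound, a concavity lemma, a divergence comparison | $\log y\le y/e$ and Minkowski |
| Rényi bound, $\theta\ge1$ | Shifted-log bound, a result of Chu and Raginsky, a shift correction | Jensen |
| One link of the chain | Decorrelation, convexity of $f_\theta$, data processing | The selection bound |
| Passage to the limit | Maximal inequality, Dudley bound, separable extension, dominated convergence | Tonelli |

*Table 1: Ingredients of the two proofs.*

### Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. Throughout, $\theta>0$ and $\alpha>1$. In a metric space $(T,d)$, the closed ball is $\mathcal B(t,\varepsilon)$, and $e(T)=\inf_t\sup_s d(s,t)$ is the covering radius. An upper bound equal to $+\infty$ makes no assertion. By monotone convergence, $\mathbb E\exp(|X|^\theta/K^\theta)\le2$ for every positive $K\ge\|X\|_{\psi_\theta}$.

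## 2 Shifted-Log Divergence, Rényi Divergence and Decorrelation

### 2.1 Divergences

Fix a shift $A\ge1$ and let $f_\theta(x)=x\log^{1/\theta}(x+A)$. For probability measures $P\ll Q$ with $L=dP/dQ$, define
$$
\mathcal D_{f_\theta}(P\|Q)=\mathbb E_Qf_\theta(L)=\mathbb E_P\log^{1/\theta}(L+A),
\qquad
\mathcal D_\alpha(P\|Q)=\frac{\log\mathbb E_PL^{\alpha-1}}{\alpha-1}.
$$
Both are nonnegative, and both are set to $+\infty$ if $P\not\ll Q$. The mutual informations $I_{f_\theta}(W;S)$ and $I_\alpha(W;S)$ are their values at $P=P_{W,S}$ and $Q=P_W\otimes P_S$.

### 2.2 Decorrelation inequalities

Set
$$
c_{\alpha,\theta}=
\begin{cases}
\dfrac1{e\theta}\Bigl(2^\theta+\dfrac1{\alpha-1}\Bigr),&\theta<1,\\[2mm]
\log2,&\theta\ge1.
\end{cases}
$$

**Lemma 1 (Decorrelation).** *Let $P\ll Q$, and let $Z\ge0$ be measurable with $M:=\mathbb E_Qe^{Z^\theta}<\infty$.*

*(i) If $A\ge1$ and $A^{\theta/2}\ge4/(e\theta)$, then*
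$$
\mathbb E_PZ\le2^{1/\theta}\mathcal D_{f_\theta}(P\|Q)+M.
$$

*(ii) If $M\le2$, then*
$$
\mathbb E_PZ\le\bigl(\mathcal D_\alpha(P\|Q)+c_{\alpha,\theta}\bigr)^{1/\theta}.
$$

The leading factor $1$ in (ii) is optimal. Take an event $E$ with $Q(E)=1/n$, and let $P=Q(\cdot\mid E)$ and $Z=\mathbf 1_E\log^{1/\theta}(n+1)$. Then $M=2$, $\mathcal D_\alpha(P\|Q)=\log n$ and $\mathbb E_PZ=\log^{1/\theta}(n+1)$. The ratio of the two sides of (ii) therefore tends to $1$ as $n\to\infty$.

### 2.3 Comparison with the original constants

Put $m=\lceil2/\theta\rceil$ and $b=\min\{\alpha-1,1\}$. Zhang et al. use two conditions on the shift:

- **(A1)** $A\ge\max\{1,(2^{m-2}m!)^2\}$.
- **(A2)** $A\ge1$, and $A^b\ge e^{1/\theta-1}$ if $\theta<1$.

Their Rényi bounds involve the constant
$$
C_{\alpha,\theta}=
\begin{cases}
b^{-1}\log(1+A^b),&\theta<1,\\
1+(A-1)^{1/\theta},&\theta\ge1.
\end{cases}
$$
The next lemma is arithmetic. Its only purpose is to express our bounds in these constants.

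**Lemma 2 (Constants).** *Condition (A1) implies $A^{\theta/2}\ge4/(e\theta)$. Condition (A2) implies $c_{\alpha,\theta}\le2C_{\alpha,\theta}$, and hence*
$$
(D+c_{\alpha,\theta})^{1/\theta}\le2^{1/\theta}(D+C_{\alpha,\theta})^{1/\theta}\qquad\text{for all }D\ge0.
$$

In particular, Lemma 1(i) contains the decorrelation lemma of Zhang et al. For a numerical comparison, take $\theta=1/2$ and $\alpha=2$. Their argument needs $A\ge9216$ and gives at best about $4(\mathcal D_2+9.13)^2+2$. Lemma 1(ii) gives $(\mathcal D_2+1.78)^2$.

**Remark.** The original proof passes through the comparison $\mathcal D_{f_\theta}\le(\mathcal D_\alpha+C_{\alpha,\theta})^{1/\theta}$. This fails for some admissible shifts when $\theta$ is large: with $P=Q$, $\theta=4$ and $A=82$, it would give $\log83\le4$. We do not use the comparison, and the theorems below hold for those shifts too.

## 3 Selection and Dudley-Type Bounds

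### 3.1 A single selection

**Theorem 3 (Selection bound).** *Let $X_1,\dots,X_n$ be measurable functions of a random element $S$, with $K:=\max_i\|X_i\|_{\psi_\theta}<\infty$. Let $W$ be an $[n]$-valued selector, possibly randomized. Under (A1),*
$$
\mathbb E|X_W|\le K\bigl(2^{1/\theta}I_{f_\theta}(W;S)+2\bigr).
$$
*Under (A2),*
$$
\mathbb E|X_W|\le K\bigl(I_\alpha(W;S)+c_{\alpha,\theta}\bigr)^{1/\theta}
\le K\Bigl(2^{1/\theta}\bigl(I_\alpha(W;S)+C_{\alpha,\theta}\bigr)^{1/\theta}+2\Bigr).
$$

The choice $S=(X_1,\dots,X_n)$ gives the tail-adaptive selection bound of Zhang et al. Here and below, the bounds stated with $c_{\alpha,\theta}$ do not involve the shift.

### 3.2 Selection at many scales

Let $\varepsilon_k=e(T)2^{-k}$. Let $\mathcal P_0=\{T\},\mathcal P_1,\mathcal P_2,\dots$ be finite partitions of $T$, each refining the previous one. For $B\in\mathcal P_k$ with $k\ge1$, write $B^-$ for the cell of $\mathcal P_{k-1}$ that contains $B$. As in Zhang et al., each cell $B$ at each level $k$ has a representative $t_B\in T$ such that
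$$
B\subset\mathcal B(t_B,\varepsilon_k),\qquad\text{and}\qquad t_B\in B^-\ \text{ if }k\ge1. \tag{1}
$$
For a random index $W\in T$, the random variable $[W]_k$ is the cell of $\mathcal P_k$ that contains $W$.

**Theorem 4 (Information-theoretic Dudley bound).** *Let $X_t=X_t(S)$, $t\in T$, be a mean-zero process with almost surely continuous paths. Suppose that $\|X_s-X_t\|_{\psi_\theta}\le C\,d(s,t)$ for all $s,t\in T$. Let $W$ be a $T$-valued random index, possibly randomized. Under (A1),*
$$
\mathbb EX_W\le Ce(T)\sum_{k\ge1}2^{-(k-1)}\Bigl(2^{1/\theta}I_{f_\theta}([W]_k;S)+2\Bigr).
$$
*Under (A2),*
$$
\begin{aligned}
\mathbb EX_W&\le Ce(T)\sum_{k\ge1}2^{-(k-1)}\bigl(I_\alpha([W]_k;S)+c_{\alpha,\theta}\bigr)^{1/\theta}\\
&\le Ce(T)\sum_{k\ge1}2^{-(k-1)}\Bigl(2^{1/\theta}\bigl(I_\alpha([W]_k;S)+C_{\alpha,\theta}\bigr)^{1/\theta}+2\Bigr).
\end{aligned}
$$
*In each case, convergence of the series implies that $X_W$ is integrable.*

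The original theorem also assumes uniform continuity of the paths and finiteness of $\int_0^\infty[\log N(T,d,\varepsilon)]^{1/\theta}\,d\varepsilon$, where $N$ is the covering number. Neither assumption is needed.

## 4 Application to RLHF with Heavy-Tailed Rewards

Fix a prompt $x$. Write $\pi_0=\pi_0(\cdot\mid x)$ for the reference policy, $\pi=\pi(\cdot\mid x)$ for any other policy, and $r=r(x,\cdot)$ for the reward.

**Theorem 5 (Reward guarantee).** *Let $C>0$, and suppose that $\|r-\mathbb E_{\pi_0}r\|_{\psi_\theta}\le C$ under $\pi_0$. Under (A2),*
$$
\mathbb E_\pi r-\mathbb E_{\pi_0}r
\le C\bigl(\mathcal D_\alpha(\pi\|\pi_0)+c_{\alpha,\theta}\bigr)^{1/\theta}
\le C\Bigl(2^{1/\theta}\bigl(\mathcal D_\alpha(\pi\|\pi_0)+C_{\alpha,\theta}\bigr)^{1/\theta}+2\Bigr).
$$
*If the tail assumption and the constraint $\mathcal D_\alpha(\pi\|\pi_0)\le\epsilon$ hold at every prompt, then the reward gain averaged over prompts satisfies the same bounds with $\epsilon$ in place of $\mathcal D_\alpha$. This applies in particular to the optimal Rényi-constrained policy.*

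A best-of-$n$ policy $\pi_n$ returns one of $n$ draws from $\pi_0$. The union bound gives $\pi_n\le n\pi_0$, so $\mathcal D_\alpha(\pi_n\|\pi_0)\le\log n$. Under the tail assumption of Theorem 5, its reward gain is therefore at most $C(\log n+c_{\alpha,\theta})^{1/\theta}$.

## 5 Conclusions and Discussions

The selection, chaining and reward bounds of Zhang et al. all follow from the identity $Z^\theta=\log L+\log V$. The shifted-log and Rényi forms are separate consequences of it, so neither has to be derived from the other. Their uniform maximal and entropy inequalities are of independent interest, but the information bounds do not depend on them. We have not optimized the additive constant $c_{\alpha,\theta}$.

# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

We work under $P$, where $L=dP/dQ$ is almost surely positive. Put $V=e^{Z^\theta}/L$. Then
$$
Z^\theta=\log L+\log V,\qquad \mathbb E_PV=\mathbb E_Q\bigl[e^{Z^\theta}\mathbf 1_{\{L>0\}}\bigr]\le M. \tag{2}
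$$
The inequality $\log x\le x/e$, at $x=y^\theta$, reads
$$
\log y\le\frac{y^\theta}{e\theta}\qquad(y>0). \tag{3}
$$

**(i)** By (3) at $y=V/\sqrt A$ and the condition on $A$, we have $\log V\le\frac12\log A+\frac14V^\theta$. Both $\log L$ and $\log A$ are at most $\log(L+A)$, so
$$
Z^\theta\le\tfrac34\cdot2\log(L+A)+\tfrac14V^\theta\le\max\bigl\{2\log(L+A),\,V^\theta\bigr\}.
$$
Hence $Z\le2^{1/\theta}\log^{1/\theta}(L+A)+V$, and taking expectations proves (i). (Multiplied by $L$, this pointwise bound is the Young-type inequality of Zhang et al.)

**(ii)** We may assume that $D:=\mathcal D_\alpha(P\|Q)$ is finite. Put $U=(Le^{-D})^{\alpha-1}$. Then $\mathbb E_PU=1$ by the definition of $D$, and (2) becomes
$$
Z^\theta=D+\frac{\log U}{\alpha-1}+\log V .
$$
If $\theta\ge1$, Jensen's inequality gives
$$
(\mathbb E_PZ)^\theta\le\mathbb E_PZ^\theta\le D+\frac{\log\mathbb E_PU}{\alpha-1}+\log\mathbb E_PV\le D+\log2 .
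$$
If $\theta<1$, apply (3) to both logarithms:
$$
0\le Z^\theta\le D+\frac1{e\theta}\Bigl(\frac{U^\theta}{\alpha-1}+V^\theta\Bigr).
$$
For any $Y\ge0$, the norm of $Y^\theta$ in $L^{1/\theta}(P)$ is $(\mathbb E_PY)^\theta$. Minkowski's inequality therefore gives
$$
(\mathbb E_PZ)^\theta\le D+\frac1{e\theta}\Bigl(\frac1{\alpha-1}+2^\theta\Bigr).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

Assume (A1). If $\theta\ge2$, then $4/(e\theta)<1\le A^{\theta/2}$. Otherwise $m\ge2$, and $R:=2^{m-2}m!\ge2$. Two terms of the series for $e^m$ equal $m^m/m!$, so $(m/e)^m\le m!/2$. Thus
$$
\Bigl(\frac4{e\theta}\Bigr)^{2/\theta}\le\Bigl(\frac{2m}e\Bigr)^m\le2R\le R^2\le A.
$$

Assume (A2). If $\theta\ge1$, then $c_{\alpha,\theta}=\log2<1\le C_{\alpha,\theta}$. If $\theta<1$, use $2^\theta\le1+\theta$, $1/e<\log4-1$ and $4a\le(1+a)^2$ to get
$$
b\,c_{\alpha,\theta}\le\frac{2+\theta}{e\theta}\le\frac1\theta-1+\log4\le\log(4A^b)\le2\log(1+A^b)=2b\,C_{\alpha,\theta}.\qquad\blacksquare
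$$

## B Proofs for Section 3

### B.1 Proof of Theorem 3

The case $K=0$ is trivial. Otherwise take
$$
P=P_{W,S},\qquad Q=P_W\otimes P_S,\qquad Z(i,s)=|X_i(s)|/K.
$$
Since $W$ takes finitely many values, $P\ll Q$. Moreover $\mathbb E_PZ=\mathbb E|X_W|/K$, and
$$
\mathbb E_Qe^{Z^\theta}=\sum_i\mathbb P(W=i)\,\mathbb E\exp(|X_i|^\theta/K^\theta)\le2 .
$$
Lemmas 1 and 2 give all the stated bounds. $\blacksquare$

### B.2 Proof of Theorem 4

Let $W_k=t_{[W]_k}$, so that $W_0=t_T$ is deterministic. Choose any one of the three bounds in the theorem and write it as $C\sum_{k\ge1}\varepsilon_{k-1}\Phi_k$.

**Step 1: Each link is a finite selection.** Fix $k\ge1$. For $B\in\mathcal P_k$, put $Y_B=X_{t_B}-X_{t_{B^-}}$. By (1), $d(t_B,t_{B^-})\le\varepsilon_{k-1}$, so $\|Y_B\|_{\psi_\theta}\le C\varepsilon_{k-1}$. Theorem 3, applied to the family $(Y_B)_{B\in\mathcal P_k}$ and the selector $[W]_k$, gives
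$$
\mathbb E|X_{W_k}-X_{W_{k-1}}|=\mathbb E|Y_{[W]_k}|\le C\varepsilon_{k-1}\Phi_k .
$$

**Step 2: Sum the links.** Since $d(W_k,W)\le\varepsilon_k\to0$, continuity of the paths gives $X_{W_k}\to X_W$ almost surely. Hence, almost surely,
$$
|X_W-X_{t_T}|\le\sum_{k\ge1}|X_{W_k}-X_{W_{k-1}}| .
$$
By Tonelli's theorem and Step 1,
$$
\mathbb E|X_W-X_{t_T}|\le C\sum_{k\ge1}\varepsilon_{k-1}\Phi_k .
$$
Since $X_{t_T}$ is integrable with mean zero, the theorem follows. $\blacksquare$

The theorem also holds if (1) is assumed only for $k\ge1$, which matters when the infimum defining $e(T)$ is not attained. Choose $t_T$ with $T\subset\mathcal B(t_T,e(T)+\eta)$, run the proof with $\varepsilon_0=e(T)+\eta$, and let $\eta\downarrow0$.

## C Proof for Section 4

### C.1 Proof of Theorem 5

We may assume $\mathcal D_\alpha(\pi\|\pi_0)<\infty$. Take $P=\pi$, $Q=\pi_0$ and $Z=|r-\mathbb E_{\pi_0}r|/C$. Then $\mathbb E_Qe^{Z^\theta}\le2$ and $\mathbb E_\pi r-\mathbb E_{\pi_0}r\le C\,\mathbb E_PZ$. Lemmas 1(ii) and 2 give the two inequalities. For the last assertion, bound $\mathcal D_\alpha$ by $\epsilon$ at each prompt and integrate over prompts. $\blacksquare$
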